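# A Short Proof that Pattern Statistics Inductive Bias Implies Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional network with many channels can memorize its training set, so a generalization guarantee for it must say something about which solution is learned. For images made of orthogonal patterns, one sufficient condition is the Pattern Statistics Inductive Bias (PSI). It is known to give zero test error from $O(d^2\log d)$ samples, where $d$ is the filter dimension. We prove this theorem, with its original constants, in two short steps that use no probabilistic tool beyond Markov's inequality. A test mistake forces the pattern statistics to be far from their means *on average*, and convexity shows that this is unlikely. No union bound over patterns is needed, so $O(d^2)$ samples suffice at any fixed confidence. We show that this is the best order that PSI can give. We also shorten the proof of the accompanying VC dimension bound and find the dimension exactly.

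## 1 Introduction

Overparameterized convolutional neural networks (CNNs) often generalize well although they can fit arbitrary labels. The paper *On the Inductive Bias of a CNN for Distributions with Orthogonal Patterns*, cited below as [PSI], studies this effect in a pattern detection task. It observes that the responses of the filters learned by SGD follow the statistics of the patterns in the training set, and it formalizes this as the PSI condition. Its main result, Theorem 6.1, says that any algorithm with this property reaches zero test error from $O(d^2\log d)$ samples, whatever the number of channels.

The proof in [PSI] goes pattern by pattern. It concentrates each spurious statistic, separately bounds the discriminative statistics away from zero, and intersects all of these events. It then checks that every *detection ratio* of the network is below $1/d$.

This is more than classification requires, since only the sum of the detection ratios matters. We therefore sum the PSI inequalities before estimating anything. What remains is a condition on one random number, the average deviation $\Delta$ of the statistics from their means. This number treats both classes and all types of pattern alike, and its tail is bounded in one line.

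The resulting proof, given in full in Section 6, yields a stronger theorem. Sections 5 and 7 contain two complements, on the VC dimension and on tightness, which the main proof does not use. We do not revisit the experiments or the two-point analysis that [PSI] offers as evidence that SGD satisfies PSI.

## 2 Related Work

The model, the PSI condition and the theorem are due to [PSI], which contains the only earlier proof that we know. The observation that a mistake requires the detection ratios to sum to at least one is also from that paper (its Eq. 3), and we reprove it. Brutzkus & Globerson (2021) obtain sample complexity $O(d)$, at fixed accuracy, for layerwise gradient descent in a closely related model. Their result concerns one particular algorithm and does not imply the PSI theorem. Both papers prove an exponential VC lower bound by solving a linear system with the Sherman–Morrison formula.

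Our probabilistic ingredients are classical. Hoeffding (1963) bounds the exponential moment of a bounded variable by a chord. In his Section 5 he uses convexity to pass from sums of independent variables to averages of such sums, which may depend on one another. We use both ideas and include the few lines they take. Our contribution is the reduction of the PSI theorem to one such average.

## 3 The Orthogonal Patterns Setting

We recall the definitions of [PSI].

**Data Distribution:** Fix orthonormal patterns $\mathcal P=\{\boldsymbol p_1,\dots,\boldsymbol p_r\}\subset\mathbb R^d$, where $2\le r=|\mathcal P|\le d$. The patterns $\boldsymbol p_i$ with $i\ge3$ are called *spurious*. An input $\boldsymbol x=(\boldsymbol x[1],\dots,\boldsymbol x[n])$ is a list of $n$ distinct patterns, and $\boldsymbol p\in\boldsymbol x$ means that $\boldsymbol p$ is on the list. A *positive* input consists of $\boldsymbol p_1$ and $n-1$ spurious patterns, in any order. A *negative* input has $\boldsymbol p_2$ in place of $\boldsymbol p_1$. Under the distribution $\mathcal D$, the label $y$ is uniform on $\{\pm1\}$, and $\boldsymbol x$ is positive when $y=1$ and negative when $y=-1$. The choices of spurious patterns within an input may be arbitrarily dependent.

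**Network:** With $\sigma(z)=\max\{z,0\}$ and filters $\boldsymbol w^{(j)},\boldsymbol u^{(j)}\in\mathbb R^d$, the network computes

$$
N_W(\boldsymbol x)=\sum_{j=1}^k\Big[\max_l\sigma\big(\boldsymbol w^{(j)}\cdot\boldsymbol x[l]\big)-\max_l\sigma\big(\boldsymbol u^{(j)}\cdot\boldsymbol x[l]\big)\Big] \tag{1}
$$

and predicts the sign. We count $yN_W(\boldsymbol x)\le0$ as a mistake. The class of these networks, over all $k$, is $\mathcal H$.

**Detection Ratios:** Assign each filter to the pattern of $\mathcal P\setminus\{\boldsymbol p_2\}$ with which it has the largest dot product, breaking ties arbitrarily. Leave it unassigned if that dot product is not positive. For $i\ne2$, let $M^+_{\boldsymbol w}(i)$ be the sum of $\boldsymbol w^{(j)}\cdot\boldsymbol p_i$ over the $\boldsymbol w$-filters assigned to $\boldsymbol p_i$, and let $M^+_{\boldsymbol u}(i)$ be the corresponding sum for the $\boldsymbol u$-filters. Repeating this with $\mathcal P\setminus\{\boldsymbol p_1\}$ defines $M^-_{\boldsymbol w}(i)$ and $M^-_{\boldsymbol u}(i)$ for $i\ne1$. The *detection ratios* are $M^+_{\boldsymbol u}(i)/M^+_{\boldsymbol w}(1)$ and $M^-_{\boldsymbol w}(i)/M^-_{\boldsymbol u}(2)$.

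**Pattern Statistics:** For a training set $S$ of $m$ independent samples $(\boldsymbol x_j,y_j)$ from $\mathcal D$, put

$$
s_i=\frac1m\sum_{j=1}^m y_j\mathbb 1\{\boldsymbol p_i\in\boldsymbol x_j\}. \tag{2}
$$

Thus $s_1\ge0\ge s_2$, with $\mathbb Es_1=\frac12$ and $\mathbb Es_2=-\frac12$.

## 4 The PSI Condition

PSI allows a network to treat a pattern as evidence against a class only as far as the training set supports this, up to a slack of order $1/\sqrt m$.

**Definition 4.1** ([PSI]). *An algorithm $\mathcal A$ satisfies $(b,c,\delta)$-PSI if, for each $m$, the following inequalities hold for $\mathcal A(S)$ with probability at least $1-\delta$ over $S$ and the randomness of $\mathcal A$:*

$$
\frac{M^+_{\boldsymbol u}(i)}{M^+_{\boldsymbol w}(1)}\le b\max\Big(-\frac{s_i}{s_1},0\Big)+\frac c{\sqrt m}\qquad\text{for all } i\ne2, \tag{3}
$$

$$
\frac{M^-_{\boldsymbol w}(i)}{M^-_{\boldsymbol u}(2)}\le b\max\Big(-\frac{s_i}{s_2},0\Big)+\frac c{\sqrt m}\qquad\text{for all } i\ne1. \tag{4}
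$$

As in Section 5 of [PSI], a zero denominator on the left counts as a violation. If $s_1=0$ or $s_2=0$, the right side of Eq. 3 or Eq. 4, respectively, is undefined. We then take the weakest reading, under which that line requires nothing.

## 5 The Exact VC Dimension

Capacity alone cannot explain generalization in this setting. Theorem 5.1 of [PSI] shows that $VC(\mathcal H)\ge2^{d/2-1}$ when $r=d=2n$. In fact, the only restriction on $\mathcal H$ is that it ignores the order of the patterns.

**Theorem 5.1.** *$\mathcal H$ shatters every collection of inputs whose pattern sets are distinct. On the domain of all positive and negative inputs, $VC(\mathcal H)=2\binom{r-2}{n-1}$. For $r=d=2n$, this is at least $2^{d/2}$.*

As in [PSI], we use a filter that responds to every input in the collection except one. Subtracting its channel from a constant channel gives the indicator of that input, so there is no linear system to solve. The details are in Section A.

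## 6 PSI Implies Zero Test Error

We now prove the main theorem. Its last sentence is Theorem 6.1 of [PSI].

**Theorem 6.1.** *Let $\mathcal D$ be as in Section 3, with $\mathbb E\,[y\mathbb 1\{\boldsymbol p_i\in\boldsymbol x\}]=0$ for all $i\ge3$. Let $\mathcal A$ satisfy $(b,c,\delta)$-PSI with $b,c\ge1$. If $m\ge4c^2r^2$, then $\mathcal A(S)$ has zero test error with probability at least*

$$
1-\delta-2\exp\Big(-\frac{m}{32b^2r^2}\Big).
$$

*In particular, if $m>300b^2c^2r^2\log r$, then $\mathcal A(S)$ has zero test error with probability at least $1-\delta-4/r^3$.*

*Proof.* Put $\varepsilon_i=s_i-\mathbb Es_i$, $\;\Delta=\frac1r\sum_{i=1}^r|\varepsilon_i|$ and $t=\frac1{4br}$.

**A mistake forces $\Delta\ge t$.** Suppose that Eqs. 3 and 4 hold and that $N_W(\boldsymbol x)\le0$ for some positive $\boldsymbol x$. Since $\boldsymbol p_1\in\boldsymbol x$, the $\boldsymbol w$-channels output at least $M^+_{\boldsymbol w}(1)$ in total. Since $\boldsymbol p_2\notin\boldsymbol x$, each $\boldsymbol u$-channel outputs at most its dot product with its assigned pattern, and outputs $0$ if it is unassigned. Hence $M^+_{\boldsymbol w}(1)\le\sum_{i\ne2}M^+_{\boldsymbol u}(i)$, so the left sides of Eq. 3 sum to at least $1$. On the right, the terms $c/\sqrt m$ sum to at most $\frac12$, and the maximum vanishes for $i=1$. Therefore $s_1\le2b\sum_{i\ge3}|s_i|$, which is also trivially true if $s_1=0$. As $s_i=\varepsilon_i$ for $i\ge3$,

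$$
\frac12=s_1-\varepsilon_1\le2b\sum_{i\ge3}|\varepsilon_i|+|\varepsilon_1|\le2br\Delta, \tag{5}
$$

so $\Delta\ge t$. A mistake on a negative input gives the same conclusion, using Eq. 4 and $-s_2$ in place of Eq. 3 and $s_1$.

**The event $\Delta\ge t$ is unlikely.** Each $m\varepsilon_i$ is a sum of $m$ independent mean-zero variables $X\in[-1,1]$. Convexity gives $e^{\pm tX}\le\cosh t\pm X\sinh t$, so $\mathbb Ee^{\pm tX}\le\cosh t\le e^{t^2/2}$. By Markov's inequality and convexity again,

$$
\mathbb P(\Delta\ge t)\le e^{-mt^2}\,\mathbb Ee^{mt\Delta}\le\frac{e^{-mt^2}}r\sum_{i=1}^r\mathbb E\big[e^{mt\varepsilon_i}+e^{-mt\varepsilon_i}\big]\le2e^{-mt^2/2}. \tag{6}
$$

Adding $\delta$ for the failure of Eq. 3 or Eq. 4 proves the first claim. The second follows because $300\log2>4$ and $2r^{-300/32}\le4/r^3$. $\square$

**Relation to the Earlier Proof:** Both proofs start from the same comparison of channel outputs. The proof in [PSI] then applies Hoeffding's inequality at two scales, one for the spurious statistics and one for the denominators. It takes a union bound over the patterns and bounds each detection ratio, treating the discriminative ratio as a separate case. Here the denominator is simply one of the terms of $\Delta$, no individual statistic or ratio has to be small, and there is one bad event besides the failure of PSI. The second step also proves the concentration that the earlier argument cites.

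## 7 Tightness of the Bound

By Theorem 6.1, the failure probability is at most $\delta+\gamma$ as soon as

$$
m\ge r^2\max\{4c^2,\;32b^2\log(2/\gamma)\}. \tag{7}
$$

The logarithm in the original bound thus pays only for the choice $\gamma=4/r^3$. We next show that PSI alone cannot improve the order of either term.

**Proposition 7.1.** *Let $b,c\ge1$ and $n\ge5$. There is an algorithm that, for every $\mathcal D$ as in Section 3, satisfies $(b,c,0)$-PSI and misclassifies all positive inputs*

1. *with probability $1$, if $m<c^2(r-2)^2/4$;*
2. *with probability at least $\frac14\exp\big(-\frac{16m}{b^2(n-1)^2}\big)$, if $m\ge b^2(n-1)^2$.*

For $r=2n$ and $\gamma$ below an absolute constant, Eq. 7 is therefore optimal up to an absolute factor. The algorithm makes each spurious $\boldsymbol u$-filter as large as Eq. 3 permits and lets it respond to $\boldsymbol p_1$ as well. It need not fit the training set, so the proposition limits what follows from PSI and says nothing against SGD. The proof is in Section B.

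## 8 Conclusions

Under PSI, once $m\ge4c^2r^2$, a network classifies every input correctly whenever the pattern statistics are close to their means on average. This gives a two-step proof of the generalization theorem of [PSI], together with the optimal dependence on the number of patterns, the PSI constants and the confidence. Whether SGD satisfies PSI on general training sets is a separate question, which our argument does not address.

## References

[PSI] *On the Inductive Bias of a CNN for Distributions with Orthogonal Patterns.* Manuscript.

A. Brutzkus and A. Globerson. An optimization and generalization analysis for max-pooling networks. In *Uncertainty in Artificial Intelligence (UAI)*, 2021. arXiv:2002.09781.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

R. E. A. C. Paley and A. Zygmund. A note on analytic functions in the unit circle. *Proceedings of the Cambridge Philosophical Society*, 28:266–272, 1932.

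## A Proof of Theorem 5.1

Let $\boldsymbol v=\sum_{i}\boldsymbol p_i$ and, for an input $\boldsymbol x$, let $\boldsymbol v_{\boldsymbol x}=\sum_{\boldsymbol p_i\notin\boldsymbol x}\boldsymbol p_i$. By orthonormality, a channel with filter $\boldsymbol v$ always outputs $1$. A channel with filter $\boldsymbol v_{\boldsymbol x}$ outputs $1$ on $\boldsymbol x'$ if $\boldsymbol x'$ has a pattern outside $\boldsymbol x$, and $0$ otherwise. All inputs have exactly $n$ patterns, so the pair $(\boldsymbol w,\boldsymbol u)=(\boldsymbol v,\boldsymbol v_{\boldsymbol x})$ contributes $1$ to Eq. 1 on inputs with the same pattern set as $\boldsymbol x$, and $0$ on all others. The reversed pair contributes the negative of this. One pair for each input in the collection therefore realizes any labeling.

Conversely, inputs with the same pattern set always receive the same output. So $VC(\mathcal H)$ equals the number of pattern sets, which is $2\binom{r-2}{n-1}$. For $r=2n$, split the spurious patterns into $n-1$ pairs. Choosing one pattern from each pair shows that $\binom{2n-2}{n-1}\ge2^{n-1}$. $\square$

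## B Proof of Proposition 7.1

**The algorithm.** For $i\ge3$, let $\rho_i>0$ be the right side of Eq. 3, or let $\rho_i=3$ if $s_1=0$. Return the network with $k=r$ whose only nonzero filters are

$$
\boldsymbol w^{(1)}=\boldsymbol p_1,\qquad\boldsymbol u^{(2)}=\boldsymbol p_2,\qquad\boldsymbol u^{(i)}=\rho_i\big(\boldsymbol p_i+\tfrac12\boldsymbol p_1\big)\quad(i\ge3).
$$

Then $M^+_{\boldsymbol w}(1)=M^-_{\boldsymbol u}(2)=1$ and $M^+_{\boldsymbol u}(i)=\rho_i$ for $i\ge3$, while all other numerators in Eqs. 3 and 4 vanish. So PSI always holds. Every positive input has $N_W(\boldsymbol x)\le1-\frac12\sum_{i\ge3}\rho_i$, and it suffices to show that $\sum_{i\ge3}\rho_i>2$. This is automatic when $s_1=0$.

**Part 1.** If $s_1>0$, then $\sum_{i\ge3}\rho_i\ge(r-2)c/\sqrt m>2$.

**Part 2.** Let $\bar y=\frac1m\sum_jy_j$ and $\tau=\frac1{b(n-1)}$. Each input has $n-1$ spurious patterns, so $\sum_{i\ge3}s_i=(n-1)\bar y$. If $\bar y\le-\tau$ and $s_1>0$, then $s_1=\frac{1+\bar y}2<\frac12$ and

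$$
\sum_{i\ge3}\rho_i\ge-\frac{b(n-1)\bar y}{s_1}\ge\frac1{s_1}>2.
$$

It remains to bound $\mathbb P(\bar y\le-\tau)$ from below. The inequality of Paley & Zygmund (1932) states that $\mathbb P(Y\ge\frac12\mathbb EY)\ge(\mathbb EY)^2/(4\,\mathbb E[Y^2])$ for any positive random variable $Y$ with finite second moment. Take $Y=e^{-\lambda m\bar y}$ with $\lambda=4\tau\le1$. Then $\mathbb EY=(\cosh\lambda)^m$ and

$$
\frac{\mathbb E[Y^2]}{(\mathbb EY)^2}=(1+\tanh^2\lambda)^m\le e^{m\lambda^2}.
$$

Hence, with probability at least $\frac14e^{-16m\tau^2}$,

$$
-\lambda m\bar y\ge m\log\cosh\lambda-\log2\ge\frac{m\lambda^2}3-\log2\ge\frac{m\lambda^2}4.
$$

The middle inequality uses $\log\cosh\lambda\ge\log(1+\lambda^2/2)\ge\lambda^2/3$ for $0\le\lambda\le1$, and the last uses $m\lambda^2\ge16>12\log2$. On this event, $\bar y\le-\lambda/4=-\tau$. $\square$
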